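# A SHORT CONVERGENCE PROOF FOR TWO INERTIAL PROJECTION AND CONTRACTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Li proved that two inertial projection and contraction algorithms with an Armijo line search converge strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. We give a short, self-contained proof of their theorems, with the same parameter conditions. The operator is assumed to be uniformly continuous on the whole space, and to be sequentially weakly continuous and pseudomonotone on the closed convex feasible set. The original theorems require pseudomonotonicity on the whole space. The proof needs no preliminary bound on the iterates, no Maingé-type subsequence lemma, and no convexity of the solution set.

**Keywords.** Armijo line search; Minimum-norm solution; Projection and contraction method; Pseudomonotone mapping; Variational inequality.

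## 1. Introduction

This paper simplifies the convergence theory of two projection methods for variational inequalities. Given a real Hilbert space $\mathscr H$, a closed convex set $\mathscr C\subset\mathscr H$ and an operator $Q:\mathscr H\to\mathscr H$, the problem is to

$$\text{find } p\in\mathscr C \text{ such that } \langle Qp,x-p\rangle\ge0\quad\forall x\in\mathscr C. \tag{VIP}$$

We write $\Omega$ for the set of solutions.

The extragradient method of Korpelevich [1] projects onto $\mathscr C$ twice per step. The projection and contraction method [2, 3] replaces the second projection by an explicit correction, and the subgradient extragradient method [4] replaces it by a projection onto a half-space. Dong, Jiang and Gibali [5] combined these two ideas. Tan and Li [6] added inertia and a Halpern-type shrinkage towards the origin. Their Theorems 3.1 and 3.2 give strong convergence to the minimum-norm solution when $\Omega\neq\emptyset$ and $Q$ is pseudomonotone and uniformly continuous on $\mathscr H$ and sequentially weakly continuous on $\mathscr C$.

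The proof in [6] first bounds the iterates and derives two separate recursions. It then passes to the subsequences in a lemma of Saejung and Yotkaew [7], a relative of Maingé's lemma [8], and shows that several successive differences vanish along them. Two further facts are taken from Tan and Cho [9] without proof: the line search terminates, and weak limits of points with vanishing residual solve (VIP). The usual proof of the second fact, found in Vuong [10] and in Boţ, Csetnek and Vuong [11, proof of Theorem 2.1], perturbs a test point by vectors $\varepsilon_kQy_k/\|Qy_k\|^2$. It treats zeros of $Q$ separately, needs pseudomonotonicity outside $\mathscr C$, and ends by invoking Minty's lemma.

We prove both theorems of [6], including the facts imported there. The simplifications are as follows.

1. Weak limits are identified by testing at one fixed point of a segment in $\mathscr C$. This replaces the perturbation argument and uses pseudomonotonicity only on $\mathscr C$.
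2. The same lemma shows that the line search terminates and that a solution of minimum norm exists.
3. Strong convergence follows from one recursion, in which we retain the negative term of the identity for the squared norm of a convex combination. Infinitely many bad steps would then produce a solution of less than minimum norm. Neither a bound on the whole sequence nor an estimate of $x_{n+1}-x_n$ is needed.

Several ingredients are borrowed. The estimate in Lemma 3.3 is that of [6, Lemma 3.3] with one term dropped, and belongs to the line of work [2, 3, 5]. Moving along a segment is Minty's idea [12], and examining the last rejected step is standard for Armijo rules. Lemma 2.1 appears in Vanderbei [13]. We recall the device of dividing the residual by the anchoring parameter from work on split feasibility problems, such as [14]. The last step of our proof is the elementary case of Xu's lemma [15]. No result of these papers is assumed below.

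Section 2 fixes notation, Section 3 contains the algorithms and the proofs, and Section 4 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The operator $Q$ is called

1. *pseudomonotone on $\mathscr C$* if, for $x,y\in\mathscr C$, the inequality $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$;
2. *sequentially weakly continuous on $\mathscr C$* if $y_k\in\mathscr C$ and $y_k\rightharpoonup z$ imply $Qy_k\rightharpoonup Qz$.

The projection $P_Kw$ of $w$ onto a nonempty closed convex set $K$ is the unique point of $K$ satisfying

$$\langle w-P_Kw,\;x-P_Kw\rangle\le0\quad\forall x\in K. \tag{2.1}$$

We use the following textbook facts freely. Weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

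**Lemma 2.1.** *If $Q$ is uniformly continuous on $\mathscr H$, then for each $\varepsilon>0$ there is $L_\varepsilon>0$ such that $\|Qx-Qy\|\le\varepsilon+L_\varepsilon\|x-y\|$ for all $x,y\in\mathscr H$.*

*Proof.* Choose $h>0$ such that $Q$ changes by at most $\varepsilon$ over distances at most $h$. Cut $[x,y]$ into $1+\lfloor\|x-y\|/h\rfloor$ equal pieces and take $L_\varepsilon=\varepsilon/h$. □

## 3. Main Results

The following conditions are in force throughout this section.

- **(C1)** $\mathscr C$ is closed and convex, and $\Omega\ne\emptyset$.
- **(C2)** $Q$ is uniformly continuous on $\mathscr H$, and is pseudomonotone and sequentially weakly continuous on $\mathscr C$.
- **(C3)** $\tau_n\in(0,1)$, $\zeta_n>0$, $\tau_n\to0$, $\sum_n\tau_n=\infty$, and $\zeta_n/\tau_n\to0$.

For parameters $\beta,\eta>0$ and a step $t>0$, put $D_t(u)=P_{\mathscr C}(u-\beta tQu)$. By (2.1), $D_t(u)=u$ if and only if $u\in\Omega$. We say that $t$ is *accepted at $u$* if

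$$t\|Qu-QD_t(u)\|\le\eta\|u-D_t(u)\|, \tag{3.1}$$

and *rejected at $u$* otherwise.

---

**Algorithm 3.1** (Tan and Li [6]).

**Initialization.** Fix $\alpha,\rho>0$, $\ell,\eta\in(0,1)$, $\psi\in(0,2/\eta)$, $\beta\in(\psi/2,1/\eta)$, and $x_0,x_1\in\mathscr H$. For $n\ge1$, do the following.

**Step 1.** Put $u_n=(1-\tau_n)(x_n+\alpha_n(x_n-x_{n-1}))$. Here $\alpha_n=\min\{\alpha,\zeta_n/\|x_n-x_{n-1}\|\}$, with $\alpha_n=\alpha$ if $x_n=x_{n-1}$.

**Step 2.** Let $\chi_n$ be the largest of $\rho,\rho\ell,\rho\ell^2,\dots$ accepted at $u_n$, and put $d_n=D_{\chi_n}(u_n)$. If $d_n=u_n$, put $x_{n+1}=u_n$ and skip Step 3.

**Step 3.** Put $x_{n+1}=P_{H_n}(u_n-\psi\chi_n\gamma_nQd_n)$, where

$$H_n=\{x\in\mathscr H:\langle u_n-\beta\chi_nQu_n-d_n,\,x-d_n\rangle\le0\},$$

$$\delta_n=u_n-d_n-\beta\chi_n(Qu_n-Qd_n),\qquad\gamma_n=(1-\beta\eta)\frac{\|u_n-d_n\|^2}{\|\delta_n\|^2}.$$

---

In [6] the algorithm stops when $d_n=u_n$, since this point solves (VIP). We let it continue so that every run is infinite. All infinite runs of the original algorithm are unchanged.

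Our first lemma gives two ways to recognize a solution.

**Lemma 3.1.** *Let $w_k\rightharpoonup z$, $t_k\in(0,\rho]$, and $y_k=D_{t_k}(w_k)$. Then $z\in\Omega$ if either*

*(a) $\|w_k-y_k\|/t_k\to0$, or*

*(b) $t_k\to0$ and $t_k$ is rejected at $w_k$ for every $k$.*

*Proof.* Put $r_k=\|w_k-y_k\|$. Under (b), rejection and Lemma 2.1 give $\eta r_k/t_k<\varepsilon+L_\varepsilon r_k$, that is, $(\eta-L_\varepsilon t_k)\,r_k/t_k<\varepsilon$. Hence $\limsup r_k/t_k\le\varepsilon/\eta$ for every $\varepsilon>0$, so (b) implies (a).

Assume (a). Then $r_k\to0$, so $y_k\rightharpoonup z\in\mathscr C$. By (C2), $Qy_k\rightharpoonup Qz$ and $Qy_k-Qw_k\to0$. For each $x\in\mathscr C$, (2.1) gives

$$\langle Qy_k,y_k-x\rangle\le\Big\langle Qy_k-Qw_k+\frac{w_k-y_k}{\beta t_k},\;y_k-x\Big\rangle\longrightarrow0. \tag{3.2}$$

Suppose that $\langle Qz,z-x\rangle>0$ for some $x\in\mathscr C$. By continuity, $\langle Qm,z-x\rangle>0$ for some $m=z+\lambda(x-z)\in\mathscr C$ with $\lambda\in(0,1)$. Then

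$$\langle Qm,y_k-m\rangle\to\lambda\langle Qm,z-x\rangle>0,$$

so pseudomonotonicity gives $\langle Qy_k,y_k-m\rangle\ge0$ for large $k$. For these $k$,

$$\langle Qy_k,y_k-x\rangle\ge\langle Qy_k,m-x\rangle\longrightarrow(1-\lambda)\langle Qz,z-x\rangle>0,$$

which contradicts (3.2). □

**Lemma 3.2.** *The line search in Step 2 terminates, and $\Omega$ has an element of minimum norm.*

*Proof.* If every $\rho\ell^k$ were rejected at $u$, then Lemma 3.1(b) with $w_k=u$ would give $u\in\Omega$. But then $D_\rho(u)=u$, and $\rho$ is accepted.

Next, take a norm-minimizing sequence $w_k\in\Omega$ with $w_k\rightharpoonup p$. Since $D_\rho(w_k)=w_k$, Lemma 3.1(a) gives $p\in\Omega$. Moreover, $\|p\|\le\lim\|w_k\|$. □

**Lemma 3.3.** *In Algorithm 3.1, $\delta_n\neq0$ whenever $u_n\ne d_n$. There is a constant $c>0$ such that*

$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-c\|u_n-d_n\|^2\quad\forall p\in\Omega,\ n\ge1. \tag{3.3}$$

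*Proof.* We may assume $u_n\ne d_n$. Drop the index $n$, write $x^+=x_{n+1}$, and put $\theta=\beta\eta\in(0,1)$ and $s=\psi/\beta\in(0,2)$. By (3.1), $\|\delta-(u-d)\|\le\theta\|u-d\|$. Thus $0<\|\delta\|\le(1+\theta)\|u-d\|$ and

$$\langle\delta,u-d\rangle\ge(1-\theta)\|u-d\|^2=\gamma\|\delta\|^2,\qquad\gamma\|\delta\|\ge\frac{1-\theta}{1+\theta}\|u-d\|. \tag{3.4}$$

By (2.1), $p\in\mathscr C\subset H_n$. Pseudomonotonicity and the definition of $H_n$ give, respectively,

$$\langle Qd,p-d\rangle\le0,\qquad\langle\delta,x-d\rangle\le\beta\chi\langle Qd,x-d\rangle\quad\forall x\in H_n. \tag{3.5}$$

Applying (2.1) to the projection onto $H_n$, and then both parts of (3.5), we get

$$\langle u-x^+,x^+-p\rangle\ge\psi\chi\gamma\langle Qd,x^+-p\rangle\ge\psi\chi\gamma\langle Qd,x^+-d\rangle\ge s\gamma\langle\delta,x^+-d\rangle. \tag{3.6}$$

Completing a square and using (3.4), we conclude that

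$$\begin{aligned}
\|u-p\|^2-\|x^+-p\|^2&=\|u-x^+\|^2+2\langle u-x^+,x^+-p\rangle\\
&\ge\|u-x^+\|^2-2s\gamma\langle\delta,u-x^+\rangle+2s\gamma\langle\delta,u-d\rangle\\
&\ge s(2-s)\gamma^2\|\delta\|^2\ \ge\ s(2-s)\Big(\frac{1-\theta}{1+\theta}\Big)^2\|u-d\|^2.
\end{aligned} \tag{3.7}$$

This is (3.3). □

**Theorem 3.1.** *Under (C1)–(C3), the set $\Omega$ has a unique element of minimum norm, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* Let $p$ be any element of $\Omega$ of minimum norm, and put $a_n=\|x_n-p\|^2$. Step 1 can be written as

$$u_n=(1-\tau_n)x_n+\tau_ne_n,\qquad e_n=\frac{(1-\tau_n)\alpha_n}{\tau_n}(x_n-x_{n-1}),$$

where $\|e_n\|\le\zeta_n/\tau_n\to0$. Expanding the square gives

$$\|u_n-p\|^2=(1-\tau_n)a_n+\tau_n\|e_n-p\|^2-\tau_n(1-\tau_n)\|x_n-e_n\|^2.$$

Since $u_n-e_n=(1-\tau_n)(x_n-e_n)$, we have $(1-\tau_n)\|x_n-e_n\|^2\ge\|u_n-e_n\|^2$. Therefore (3.3) yields

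$$a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n,\qquad b_n=\|e_n-p\|^2-\|u_n-e_n\|^2-\frac{c}{\tau_n}\|u_n-d_n\|^2. \tag{3.8}$$

Fix $\varepsilon>0$, and suppose that $b_n>\varepsilon$ for infinitely many $n$. Along these indices,

$$\|u_n-e_n\|^2+\frac{c}{\tau_n}\|u_n-d_n\|^2<\|e_n-p\|^2-\varepsilon\longrightarrow\|p\|^2-\varepsilon,$$

so $u_n$ is bounded and $u_n-d_n\to0$. Pass to a subsequence of them on which $u_n\rightharpoonup z$ and $\chi_n\to\bar\chi\in[0,\rho]$. Then $\|z\|^2\le\|p\|^2-\varepsilon$.

If $\bar\chi>0$, Lemma 3.1(a) applies to the points $u_n$ and the steps $\chi_n$. If $\bar\chi=0$, then eventually $\chi_n/\ell$ is a trial step rejected at $u_n$, and Lemma 3.1(b) applies to these steps. In both cases $z\in\Omega$, contradicting the minimality of $\|p\|$.

Hence there is $N$ such that $b_n\le\varepsilon$ for $n\ge N$. For these $n$, (3.8) gives $a_{n+1}-\varepsilon\le(1-\tau_n)(a_n-\varepsilon)$, and so

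$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-\tau_j)\longrightarrow0,$$

because $\sum_j\tau_j=\infty$. As $\varepsilon$ is arbitrary, $x_n\to p$. A sequence has only one limit, so $p$ is unique. □

The second algorithm of [6] uses an explicit correction in place of the projection onto $H_n$.

---

**Algorithm 3.2** (Tan and Li [6]). Proceed as in Algorithm 3.1, but with $\psi\in(0,2)$ and $\beta\in(0,1/\eta)$, and with $x_{n+1}=u_n-\psi\gamma_n\delta_n$ in Step 3.

---

**Theorem 3.2.** *Under (C1)–(C3), the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to the element of $\Omega$ of minimum norm.*

*Proof.* Lemmas 3.1 and 3.2 hold for every $\beta>0$, and the proof of Theorem 3.1 uses Step 3 only through (3.3). It therefore suffices to check (3.3) when $u_n\neq d_n$.

Use the notation of Lemma 3.3, now with $s=\psi$. The relations $\delta\neq0$, (3.4) and (3.5) remain valid because $\beta\eta<1$. Taking $x=p$ in (3.5) gives $\langle\delta,p-d\rangle\le0$, so

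$$\langle u-x^+,x^+-p\rangle=s\gamma\langle\delta,x^+-p\rangle\ge s\gamma\langle\delta,x^+-d\rangle.$$

This is the conclusion of (3.6), and (3.7) follows as before. □

**Remark 3.1.** We note two points about the relation to [6].

1. Condition (C2) is strictly weaker than its counterpart there. For example, $Qx=|x|$ on $\mathscr H=\mathbb R$ satisfies (C2) with $\mathscr C=[0,\infty)$, but it is not pseudomonotone on $\mathbb R$, as the pair $x=0$, $y=-1$ shows.
2. The minimum-norm conclusion in [6] must be read as a statement about infinite runs. If $Q=0$, $\mathscr C=\mathscr H$ and $x_0=x_1\ne0$, the original stopping rule returns the solution $(1-\tau_1)x_1\neq0$. With the continuation rule in Step 2, Theorems 3.1 and 3.2 cover this case too.

## 4. Conclusions

Under (C1)–(C3), we proved that both algorithms of Tan and Li converge strongly to the minimum-norm solution of (VIP). The proof consists of one criterion for weak limits, one descent estimate, and the recursion (3.8). It covers the full parameter ranges of [6] and needs pseudomonotonicity only on the feasible set. The update formulas are unchanged, so we refer to [6] for numerical experiments.
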